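# Making Implicit Knowledge Explicit in Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit learning in PAC-Semantics answers linear-arithmetic queries from interval-valued examples without building a model. For a linear program, it yields an objective value but neither a solution nor a feasible region. We ask how much validity is lost when everything that the examples support is written down as one linear program. With $n$ variables, the error grows by a factor of $\Theta(n)$, and polynomial size suffices.

From $m$ examples we deterministically build a program with $O(m^2+mn)$ variables and constraints that entails every constraint witnessed on a $1-\epsilon$ fraction of them. Any clause that it entails together with a knowledge base is accepted by the implicit learner at error $(4n+2)\epsilon$, or $(2n+2)\epsilon$ for intervals of fixed widths. A randomised construction handles arbitrary polyhedral observations with factor $16(n+1)$. No model of any size can guarantee a factor below $n$, and without auxiliary variables exponential size is necessary.

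## 1 Introduction

Knowledge learned from data is only approximately true. PAC-Semantics [Valiant, 2000] quantifies this by the probability that a formula holds on a random example. Khardon and Roth [1997] and Juba [2013] showed that one can reason with such knowledge without ever representing it, and Mocanu et al. [2020] carried the idea to arithmetic.

Rader et al. [2021] allow each observed value to be blurred into an interval. Their algorithm DecidePAC answers queries, and their algorithm OptimisePAC estimates the optimum of an unknown linear program (LP). The estimate is attainable in every knowledge base that the examples witness often enough. However, the point attaining it may depend on the knowledge base, so the user learns a number and has no plan to act on.

We ask whether one small explicit model can stand in for all these knowledge bases at once. Each of its points should be feasible for all of them, yet it should entail nothing that is often false. There may be exponentially many relevant constraints, each with its own outliers, so the model cannot simply list them.

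### 1.1 Algorithmic Contributions

1. A deterministic explicit model of quadratic size that loses a factor of at most $4n+2$ in the error (Theorems 6 and 7). It is built before the background knowledge, queries and objectives are known.
2. A polynomial-size model for arbitrary polyhedral observations that loses $16(n+1)$ (Theorem 9). It captures every constraint that DecidePAC accepts under a given knowledge base.

Both models consist of weighted averages of the examples in which the others can compensate for any single example. The point is that this requirement can be expressed linearly.

### 1.2 Lower-Bound Contributions

1. A factor of $n$ is unavoidable, whatever the size of the model (Proposition 12).
2. Auxiliary variables are unavoidable if the size is to be polynomial (Proposition 13).

The price of explicitness is thus determined up to a constant factor, which tends to 2 for intervals of fixed widths.

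## 2 Preliminaries

### 2.1 Logic

We use real variables $x=(x_1,\dots,x_n)$ and identify a formula with its set of models. A *constraint* has the form $w\cdot x\le b$ or $w\cdot x<b$, where $w=0$ is allowed. A *knowledge base* (KB) is a finite conjunction of constraints, and a *clause* is a finite disjunction of them. If $\Delta$ is a KB and $\alpha$ is a clause, then $\Delta\wedge\neg\alpha$ is convex.

An *explicit model* is a set
$$H=\{x:\ Mx+M'y\le c\text{ for some }y\},$$
given by the system that defines it. It is a closed polyhedron. Linear programming decides $\Delta\wedge H\models\alpha$ in polynomial time. Running times refer to rational inputs, and $[m]=\{1,\dots,m\}$.

### 2.2 PAC-Semantics

**Definition 1** ([Valiant, 2000; Rader et al., 2021]). Let $D$ be a distribution on $\mathbb R^n$. A formula is *$(1-\epsilon)$-valid* if it holds with probability at least $1-\epsilon$ under $D$. A *blurring process* replaces a point drawn from $D$ by a product $\phi$ of closed, possibly unbounded intervals that contains the point. A formula is *witnessed* on $\phi$ if it holds throughout $\phi$.

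Given examples $\phi^{(1)},\dots,\phi^{(m)}$, DecidePAC accepts a query $\alpha$ when $\Delta\wedge\phi^{(i)}\models\alpha$ for all but at most $k=\lfloor\epsilon m\rfloor$ indices $i$. We call $k$ the *budget* and construct models for $1\le k<m$. OptimisePAC uses binary search to locate the least $b$ for which $f\le b$ is accepted.

**Theorem 2** ([Talagrand, 1994]; see [Anthony and Bartlett, 1999, Theorem 4.9]). There is a constant $c\ge1$ with the following property. Take a class of events of VC dimension at most $d$, and $m\ge c\gamma^{-2}(d+\ln(1/\delta))$ independent examples. With probability at least $1-\delta$, the frequency of every event in the class is within $\gamma$ of its probability.

## 3 Use Case Example

A workshop records the overtime $x_1,x_2,x_3$ of three machines for 100 days. On 85 days there is none. On each other day, one machine runs for an extra hour, and each machine does so five times. The manager tolerates $\epsilon=0.05$ and wants to know how much overtime can safely be scheduled.

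DecidePAC accepts each of $x_1\le0$, $x_2\le0$ and $x_3\le0$, but rejects their consequence $x_1+x_2+x_3\le0$. Accordingly, OptimisePAC reports, up to its precision, a maximum of 0 for each machine and a maximum of 1 for the total. No feasible region has these four optima. Every plan with total 1 violates a constraint that the learner accepts.

This is the lottery paradox [Kyburg, 1961] in linear arithmetic. A model that keeps the three constraints must also keep their sum, which fails on 15 days. The next section shows that a small model need not do much worse than this.

## 4 Constructing an Explicit Model

**Definition 3** (Completeness and loss). Fix the examples and the budget $k$. A set $H\subseteq\mathbb R^n$

- is *complete* if it entails every constraint that is witnessed on all but at most $k$ examples;
- has *loss* $K$ if it meets every convex set that meets more than $Kk$ examples.

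The same definition applies when the examples are arbitrary closed polyhedra.

Suppose that $H$ has loss $K$ and $\Delta\wedge H\models\alpha$, for any KB $\Delta$ and clause $\alpha$. The convex set $\Delta\wedge\neg\alpha$ misses $H$, so DecidePAC accepts $\alpha$ with budget $Kk$.

Completeness only needs to be checked for non-strict constraints. Indeed, if $w\cdot x<b$ holds on finitely many closed polyhedra, then so does $w\cdot x\le b'$ for some $b'<b$.

**Definition 4** (Redundant weights). Given vectors $v_1,\dots,v_m$, weights $\lambda\in\mathbb R_{\ge0}^m$ and $B\subseteq[m]$, put
$$Z_\lambda(B)=\Big\{\sum_{j\in B}z_jv_j:\ |z_j|\le\lambda_j\Big\}.$$
We call $\lambda$ *redundant* if $2k\lambda_iv_i\in Z_\lambda([m])$ for every $i$.

**Lemma 5.** Suppose that $v_1,\dots,v_m$ span a space of dimension at most $d$.

(a) If $\lambda$ is redundant and $\omega\cdot v_i\le0$ for all but at most $k$ indices, then $\omega\cdot\sum_i\lambda_iv_i\le0$.

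(b) Every $T\subseteq[m]$ with $|T|>2dk$ contains the support of a nonzero redundant $\lambda$.

**Proof.** (a) Let $a_i=\lambda_i\,\omega\cdot v_i$. Redundancy gives $2ka_i\le\sum_j|a_j|$ for every $i$. At most $k$ of the $a_i$ are positive, so they sum to at most $\frac12\sum_j|a_j|$. Hence $\sum_i a_i\le0$.

(b) Consider all tuples
$$\Big(2k\lambda_iv_i-\sum_{j\in T}z_{ij}v_j\Big)_{i\in T},$$
where $\lambda$ is a probability vector on $T$ and $|z_{ij}|\le\lambda_j$. They form a compact convex set. If (b) fails, this set misses the origin. There are then vectors $\omega_i$, $i\in T$, such that
$$\sum_{i\in T}\omega_i\cdot\Big(2k\lambda_iv_i-\sum_{j\in T}z_{ij}v_j\Big)>0$$
for all such $\lambda$ and $z$.

The $T\times T$ matrix $M_{ij}=\omega_i\cdot v_j$ has rank at most $d$. Concentrating $\lambda$ on $j$ and taking $z_{ij}=\operatorname{sign}M_{ij}$ gives
$$2kM_{jj}>\sum_{i\in T}|M_{ij}|\qquad(j\in T).$$
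Divide each column by its $\ell_1$ norm. The resulting matrix has trace greater than $|T|/(2k)>d$. But its eigenvalues have modulus at most 1, and at most $d$ of them, counted with multiplicity, are nonzero. This is a contradiction. ∎

We now encode the examples as vectors. Write $\bar x=(x,-x)$, so that
$$\phi^{(i)}=\{x:\bar x\le u_i\},\qquad u_i\in(\mathbb R\cup\{\infty\})^{2n}.$$

> **Algorithm 1: ExplicitPAC**
>
> **Input:** endpoint vectors $u_1,\dots,u_m$ and budget $k$.
>
> 1. Let $J\subseteq[2n]$ be the set of coordinates in which at most $k$ of the $u_i$ are infinite.
> 2. If $u_i|_J$ is finite, call $i$ *regular* and put $v_i=(u_i|_J,1)$. Otherwise put $v_i=(\chi_i,0)$, where $\chi_i\in\{0,1\}^J$ marks the infinite coordinates of $u_i|_J$.
> 3. Return the model $H$ with auxiliary variables $u,\lambda,z$ defined by
> $$\bar x|_J\le u,\qquad\sum_i\lambda_iv_i=(u,1),$$
> $$2k\lambda_iv_i=\sum_jz_{ij}v_j,\qquad-\lambda_j\le z_{ij}\le\lambda_j\qquad(i,j\in[m]).$$

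The last line says exactly that $\lambda$ is nonnegative and redundant.

**Theorem 6** (Explicit model). ExplicitPAC runs in polynomial time. Its model has $O(m^2+mn)$ variables and constraints, is complete, and has loss $4n+2$. If each variable has the same finite interval width in all examples, the model has loss $2n+2$.

**Proof.** The time and size bounds are immediate. Let $d$ be the dimension of the span of the $v_i$. Always $d\le2n+1$. With fixed widths, each lower endpoint is an affine function of the corresponding upper endpoint, so $d\le n+1$. We prove completeness and loss $2d$.

*Completeness.* Let $w\cdot x\le b$ be witnessed on every example outside a set $S$ with $|S|\le k$. Put $\bar w=(w^+,w^-)\ge0$, using the positive and negative parts of $w$. Then $w\cdot x=\bar w\cdot\bar x$. The supremum of this function on $\phi^{(i)}$ is $\bar w\cdot u_i$, where $0\cdot\infty=0$.

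If $\bar w_a>0$, then $u_{ia}$ is finite for all $i\notin S$, and so $a\in J$. Set $\omega=(\bar w|_J,-b)$ and take $i\notin S$. If $i$ is regular, then $\omega\cdot v_i=\bar w\cdot u_i-b\le0$. Otherwise $\omega\cdot v_i=0$, because $\bar w$ vanishes wherever $u_i$ is infinite. For $x\in H$, Lemma 5(a) therefore gives
$$w\cdot x=\bar w|_J\cdot\bar x|_J\le\bar w|_J\cdot u\le b.$$

*Loss.* Let $G$ be convex, and suppose that $g_i\in G\cap\phi^{(i)}$ for $i\in T$, where $|T|>2dk$. Take $\lambda$ from Lemma 5(b).

Some regular index has positive weight. Otherwise, choose $i$ of largest weight and a coordinate $a\in J$ with $\chi_{ia}=1$. At most $k$ examples are infinite in coordinate $a$. In that coordinate, redundancy gives $2k\lambda_i\le k\lambda_i$, which is impossible.

Rescale $\lambda$ so that the regular weights sum to 1, and write $\sum_i\lambda_iv_i=(u,1)$. Let $x=\sum\lambda_ig_i$, summed over the regular $i\in T$. Then $x\in G$. Since all $\chi_i\ge0$,
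$$\bar x|_J\le\sum_{i\text{ regular}}\lambda_iu_i|_J\le u.$$
Hence $x\in H$. ∎

These guarantees pass from the sample to the distribution.

**Theorem 7** (Explicit learning). Fix a distribution $D$, a blurring process, a KB $\Delta$, and $0<\gamma<\epsilon<1$. Run ExplicitPAC with $k=\lfloor\epsilon m\rfloor$ on $m=O(\gamma^{-2}(n+\log(1/\delta)))$ independent blurred examples. Let $K=4n+2$, or $K=2n+2$ for fixed widths. With probability at least $1-\delta$, both of the following hold.

- $H\models I$ for every KB $I$ each of whose constraints is witnessed with probability at least $1-\epsilon+\gamma$.
- For every constraint $\alpha$ with $\Delta\wedge H\models\alpha$, the formula $\Delta\Rightarrow\alpha$ is $(1-K\epsilon-\gamma)$-valid.

**Proof.** Suppose that a finite set of blurred examples is shattered by events of the form "this constraint is witnessed". Only finitely many constraints are needed, so replacing $\infty$ by a large finite number changes none of the outcomes. The events then become halfspace conditions $\bar w\cdot u\le b$ or $\bar w\cdot u<b$ on $u\in\mathbb R^{2n}$. Their VC dimension is thus at most $2n+1$. On the unblurred points, the events $\Delta\wedge\neg\alpha$ have VC dimension at most $n+1$.

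Apply Theorem 2 to both classes with confidence parameter $\delta/2$. Note that $m\ge1/\gamma$, so $k\ge1$.

Each constraint of $I$ is now witnessed on all but at most $k$ examples, and completeness gives $H\models I$. If $\Delta\wedge H\models\alpha$, then $\Delta\wedge\neg\alpha$ meets at most $Kk$ examples. It therefore contains at most $K\epsilon m$ of the unblurred points, and its probability is at most $K\epsilon+\gamma$. ∎

The constraints of $I$ need not be witnessed together. Also, $H$ is not a classifier and may itself have probability zero. The guarantee concerns each constraint that it entails.

## 5 Applying Explicit Models to Optimisation

One model now supplies solutions for all objectives, including objectives chosen after seeing the data.

**Corollary 8.** Suppose that the conclusions of Theorem 7 hold. If $\Pr_D[\Delta]>K\epsilon+\gamma$, then $\Delta\wedge H$ is feasible. For every linear $f$, any maximiser $x^*$ of $f$ on $\Delta\wedge H$ satisfies every KB $I$ in Theorem 7, and $\Delta\Rightarrow(f\le f(x^*))$ is $(1-K\epsilon-\gamma)$-valid.

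**Proof.** Feasibility for $I$ is the first conclusion. For the other claims, apply the second conclusion to the constraints $0\le-1$ and $f\le f(x^*)$. ∎

DecidePAC can accept more than the consequences of $\Delta$ and the witnessed constraints, because it intersects each example with $\Delta$ separately. To capture all the constraints that it accepts, we treat the polyhedra $\Delta\wedge\phi^{(i)}$ as the examples. Their support functions are no longer linear in the endpoints, so a different construction is needed.

**Theorem 9** (Polyhedral observations). Let the examples be polyhedra $Q_1,\dots,Q_m\subseteq\mathbb R^n$, each given by at most $s$ non-strict constraints. In time polynomial in the input size and $\log(1/\delta)$, a randomised algorithm builds an explicit model that, with probability at least $1-\delta$, is complete and has loss $16(n+1)$.

The idea is to compensate for each example using small random blocks, most of which contain no outlier. We first show that suitable weights exist. The algorithm never has to compute them.

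**Lemma 10.** Let $v_i\in\mathbb R^d$ for $i\in T$, and let $B$ contain each element of $T$ independently with probability $p$. If $|T|\ge4d/p$, there is a probability vector $\lambda$ on $T$ such that
$$\Pr[\lambda_iv_i\in Z_\lambda(B)]\ge3/4\qquad\text{for every }i\in T.$$

**Proof.** Put $q_i(\lambda)=\Pr[\lambda_iv_i\notin Z_\lambda(B\setminus\{i\})]$. For fixed $\lambda$ and $B$, choose among the vectors $\lambda_jv_j$, $j\in B$, a basis of their span of maximum volume. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$. Thus at most $d$ indices $i\in B$ have $\lambda_iv_i\notin Z_\lambda(B\setminus\{i\})$. The event $i\in B$ is independent of $B\setminus\{i\}$, so taking expectations gives
$$p\sum_{i\in T}q_i(\lambda)\le d.$$

The sets $F_i=\{\lambda:q_i(\lambda)\le1/4\}$ therefore cover the simplex. Each $F_i$ contains the facet $\lambda_i=0$. Each is closed, since there are finitely many $B$ and, for each of them, $\lambda_iv_i\in Z_\lambda(B\setminus\{i\})$ is a closed condition on $\lambda$.

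Suppose that the $F_i$ have no common point. Then
$$h_i(\lambda)=\frac{\operatorname{dist}(\lambda,F_i)}{\sum_j\operatorname{dist}(\lambda,F_j)}$$
is continuous. Order $T$ cyclically. Brouwer's theorem gives a probability vector $\lambda$ with $\lambda_{i+1}=h_i(\lambda)$ for all $i$. Some $h_i(\lambda)$ is zero, because the $F_i$ cover the simplex. Then $\lambda_{i+1}=0$, so $h_{i+1}(\lambda)=0$. Continuing around the cycle gives $\lambda=0$, a contradiction. Any common point of the $F_i$ is as required. ∎

Set $d=n+1$. If $Q_i=\{x:M_ix\le c_i\}$ is nonempty, define the cone
$$C_i=\{(x,\xi)\in\mathbb R^d:\ M_ix\le\xi c_i,\ \xi\ge0\}.$$
Otherwise put $C_i=\{0\}$. A constraint $w\cdot x\le b$ holds on $Q_i$ exactly when $(w,-b)$ is nonpositive on $C_i$.

Let $N$ be the least integer that is at least $m$, $d$, $s$, $\log_2(1/\delta)$ and a sufficiently large absolute constant. Put
$$p=\frac1{4k},\qquad R=N^3,\qquad L=\lceil40\ln N\rceil.$$
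Let $\mathcal A$ be the family of nonempty sets $A\subseteq[L]$ with $|A|>\frac12\max A$.

> **Algorithm 2: PolyhedralPAC**
>
> **Input:** polyhedra $Q_1,\dots,Q_m$, budget $k$ and confidence parameter $\delta$.
>
> 1. For each *row* $r\in[R]$ and each $t\in[L]$, draw an independent *block* $B_{rt}\subseteq[m]$, including each index independently with probability $p$.
> 2. Introduce vector variables $y_i\in C_i$, $y_{irA}\in\mathbb R^d$ and $z^\pm_{irAtj}\in C_j$, for $i\in[m]$, $r\in[R]$, $A\in\mathcal A$, $t\in A$ and $j\in B_{rt}$. Impose
> $$y_i=\sum_{A\in\mathcal A}y_{irA}\qquad\text{for all }i,r,\tag{1}$$
> $$y_{irA}=\sum_{j\in B_{rt}}(z^+_{irAtj}-z^-_{irAtj})\qquad\text{for all }i,r,A\text{ and }t\in A,\tag{2}$$
> $$\frac{5R}{8k}\,y_j-\sum_{r,A,t}(z^+_{irAtj}+z^-_{irAtj})\in C_j\qquad\text{for all }i,j.\tag{3}$$
> Sums range over the variables that exist. Let $Y$ be the cone of all feasible values of $\sum_iy_i$.
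> 3. Perform steps 1 and 2 independently $R$ times, obtaining $Y_1,\dots,Y_R$. Return $H=\{x:(x,1)\in Y_1+\dots+Y_R\}$.

**Proof of Theorem 9.** All the conditions are linear, and $|\mathcal A|\le2^L\le2N^{28}$. The size and running time are therefore polynomial.

*Completeness.* Fix $S\subseteq[m]$ with $|S|\le k$. Call row $r$ *safe* if every $A\in\mathcal A$ contains some $t$ with $B_{rt}\cap S=\emptyset$. If a row is not safe, then more than half the blocks in some initial segment of it meet $S$. Each block meets $S$ with probability at most $kp=1/4$. A $\pm1$ random walk from 0 whose upward probability is at most $1/4$ ever reaches 1 with probability at most $1/3$. So each row is safe with probability at least $2/3$.

By Hoeffding's inequality, fewer than $5R/8$ rows are safe with probability at most $e^{-R/288}$. Outside an event of probability $R2^Ne^{-R/288}\le\delta/2$, every repetition has at least $5R/8$ safe rows for every $S$. Assume that this holds.

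Let $\omega$ be nonpositive on $C_j$ for all $j\notin S$. Take a feasible solution of one repetition and put
$$\Gamma=-\sum_{j\notin S}\omega\cdot y_j\ge0.$$
Fix $i$ with $\omega\cdot y_i>0$. For $j\notin S$, the number
$$c_{rAtj}=-\omega\cdot(z^+_{irAtj}+z^-_{irAtj})$$
is nonnegative and is at least $\omega\cdot(z^+_{irAtj}-z^-_{irAtj})$. In a safe row $r$, apply (1), and then apply (2) to each $A$ with a block that misses $S$. This gives
$$\omega\cdot y_i\le\sum_{j\notin S}\sum_{A,t}c_{rAtj}.$$
Summing over the safe rows and using (3),
$$\frac{5R}8\,\omega\cdot y_i\le\sum_{j\notin S}\sum_{r,A,t}c_{rAtj}\le\frac{5R}{8k}\,\Gamma.$$
Hence $\omega\cdot y_i\le\Gamma/k$ for every $i$, and so
$$\omega\cdot\sum_iy_i\le|S|\,\Gamma/k-\Gamma\le0.$$
Thus $\omega$ is nonpositive on $Y_1+\dots+Y_R$. Taking $\omega=(w,-b)$ proves completeness.

*Loss: one selection.* Each $C_i$ is generated by at most $2^{s+1}+2d$ vectors: one from each face, together with a basis of its lineality space and the negatives of that basis. Fix such generators. A *selection* consists of a set $T$ with $|T|>16dk=4d/p$ and one generator $v_i$ of $C_i$ for each $i\in T$.

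Fix a selection and take $\lambda$ from Lemma 10. It does not depend on the blocks drawn. Put $y_i=\lambda_iv_i$ for $i\in T$ and $y_i=0$ otherwise. We claim that $\sum_iy_i\in Y$ with probability at least $1/2$.

Say that a block $B$ *succeeds* for $i$ if $y_i=\sum_{j\in B}\theta_jy_j$ with all $|\theta_j|\le1$. For every $i$, this has probability at least $3/4$. In row $r$, let $\tau$ be the first $t$ at which successes outnumber failures, and put $\tau=L$ if there is no such $t$. By Hoeffding's inequality, the latter case has probability at most $e^{-L/8}\le N^{-5}$.

Successes minus failures has drift at least $1/2$ and is at most 1 at time $\tau$. Wald's identity gives $\mathbb E\tau\le2$. Let $X_{irj}\in[0,L]$ count the $t\le\tau$ with $j\in B_{rt}$. The event $t\le\tau$ is independent of $B_{rt}$, so $\mathbb EX_{irj}=p\,\mathbb E\tau\le2p$. The rows are independent and $5R/(8k)=\frac52pR$. Therefore
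$$\Pr\Big[\sum_rX_{irj}>\frac{5R}{8k}\Big]\le\exp\Big(-\frac{p^2R}{2L^2}\Big)\le\exp\Big(-\frac N{32L^2}\Big).$$
Over all $i$, $r$ and $j$, the two kinds of bad event have total probability at most
$$N^{-1}+N^2e^{-N/(32L^2)}\le1/2.$$

Suppose that no bad event occurs. For each $i$ and $r$, let $A$ be the set of successful times up to $\tau$. Then $\max A=\tau$ and $|A|>\tau/2$, so $A\in\mathcal A$. Set $y_{irA}=y_i$. For $t\in A$, use the coefficients of that success to set $z^\pm_{irAtj}=\theta_j^\pm y_j$. Set all other variables to zero. Conditions (1) and (2) hold. The sum in (3) is $y_j$ times a number at most $\sum_rX_{irj}$, so (3) holds too. This proves the claim.

*Loss: all convex sets.* There are at most $2^{N(N+2)}$ selections. Outside an event of probability $2^{N(N+2)-R}\le\delta/2$, the cone $\widehat Y=Y_1+\dots+Y_R$ contains a convex combination of the vectors of every selection. Assume that this holds.

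Suppose that a convex set $G$ misses $H$, and that $g_i\in G\cap Q_i$ for $i\in T$, where $|T|>16dk$. Separating $H$ from the polytope spanned by the $g_i$ gives a constraint $w\cdot x\le b$ that holds on $H$ and fails at every $g_i$. If $H$ is empty, take $w=0$ and $b=-1$.

Put $\omega=(w,-b)$. Since $(g_i,1)\in C_i$, each $C_i$ with $i\in T$ has a generator on which $\omega$ is positive. These generators form a selection. Hence some $(y,\xi)\in\widehat Y$ has $\omega\cdot(y,\xi)>0$, and necessarily $\xi\ge0$.

If $H$ is empty, this says that $\xi>0$, so $y/\xi\in H$, a contradiction. Otherwise take $x_0\in H$. For large $\mu$, the point $(x_0+\mu y)/(1+\mu\xi)$ belongs to $H$ and violates $w\cdot x\le b$, again a contradiction. ∎

Let $\mathrm{opt}_k(f)$ be the $(k+1)$-th largest of the suprema of $f$ on the sets $\Delta\wedge\phi^{(i)}$, or $-\infty$ if $k\ge m$. This is the threshold that OptimisePAC approximates with budget $k$.

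**Corollary 11.** Let $\Delta$ consist of non-strict constraints, and apply Theorem 9 to $Q_i=\Delta\wedge\phi^{(i)}$. With probability at least $1-\delta$, the model entails every constraint that DecidePAC accepts with budget $k$, and
$$\mathrm{opt}_{16(n+1)k}(f)\le\sup_{x\in H}f(x)\le\mathrm{opt}_k(f)\qquad\text{for every linear }f.$$

**Proof.** Completeness gives the first claim and the upper bound. If $b<\mathrm{opt}_{16(n+1)k}(f)$, the convex set $\{f>b\}$ meets more than $16(n+1)k$ of the $Q_i$, and so it meets $H$. ∎

## 6 Lower Bounds

Both bounds hold already for exact examples, whose intervals have width zero.

**Proposition 12.** Whenever $m\ge nk$, there are $m$ exact examples for which no complete set has loss $K<n$.

**Proof.** Place $k$ examples at each standard unit vector and the rest at the origin. A complete set entails $x_a\le0$ for every $a$. It therefore misses the convex set $\{\sum_ax_a>0\}$, which contains $nk$ examples. ∎

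The same example applies to a single solution. For the objective $\sum_ax_a$, any point that satisfies all the accepted constraints is beaten by $nk$ examples.

**Proposition 13.** For $0<\epsilon\le1/20$, there are $m=O(n/\epsilon^2)$ exact examples with the following property. With budget $k=\lfloor\epsilon m\rfloor$, every complete polyhedron of loss $K\le1/(10\epsilon)$ has at least
$$\exp\Big(\frac n{4\ln(2/\epsilon)}\Big)$$
facets, and at least that many vertices.

**Proof.** By Theorem 2, there is a sample of this size in which the frequency of every halfspace is within $\epsilon/2$ of its standard Gaussian measure. Let $\rho=\sqrt{2\ln(2/\epsilon)}$, let $U$ be the unit ball, and let $H$ be a polyhedron as in the statement.

For a unit vector $w$, the halfspace $w\cdot x>\rho$ has measure at most $\epsilon/2$, so it contains at most $k$ examples. Completeness gives $H\subseteq\rho U$. The halfspace $w\cdot x\ge1$ has measure above $0.15$, so it contains more than $m/10\ge Kk$ examples and meets $H$. Thus $H$ is a polytope with
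$$U\subseteq H\subseteq\rho U.$$

For every unit $w$, some vertex $v$ has $w\cdot v\ge1$. For $0\le t<1$, the unit vectors whose inner product with a fixed unit vector is at least $t$ form a fraction at most $e^{-nt^2/2}$ of the sphere [Ball, 1997, Lemma 2.2]. One vertex therefore serves a fraction at most $e^{-n/(2\rho^2)}$ of the directions, which gives the vertex bound.

The scaled polar $\rho H^\circ$ also lies between $U$ and $\rho U$, and its vertices correspond to the facets of $H$. This gives the facet bound. ∎

At $\epsilon=1/(20(n+1))$, the model of Theorem 6 meets these hypotheses. It has polynomial size, but describes a region with $\exp(\Omega(n/\log n))$ facets and vertices.

## 7 Related Work

Earlier work comes from learning and from geometry. In learning, the implicit methods cited in the introduction treat one query at a time. IncaLP [Schede et al., 2019] searches for a list of constraints that separates positive from negative examples. By Proposition 13, no short list in the original variables has our guarantees. Approximating a theory by a tractable one is the idea of knowledge compilation [Selman and Kautz, 1996]. Here the approximation is measured in validity.

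In geometry, the *depth* of a point is the least number of examples in a closed halfspace containing it. For exact examples, Theorem 6 gives one LP whose points all have depth greater than $k$ and which meets the convex hull of *every* $2(n+1)k+1$ examples. To our knowledge, no polynomial-size formulation with such an $O(nk)$ guarantee was known.

The closest results compute a single deep point. Cherapanamjeri [2024] used the transform of Forster [2002] for this purpose. Dutta and Dutta [2026] reach depth $m/(2(n+1))$ deterministically, and Hajiaghayi [2026] reaches $m/(n+1)$ in randomised polynomial time. The point of Dutta and Dutta is also a weighted mean, and their Lemma 9 uses the same count, with the same factor 2, as our Lemma 5(a). Their weights come from a nonlinear scaling of one point set. Our condition is linear in the weights, so a single program serves all subsets and is closed under averaging. By the vertex bound in Proposition 13, the convex hull of polynomially many deep points cannot replace it.

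Intersecting the convex hulls of disjoint blocks is a known way to certify depth by an LP; see, for example, Hajiaghayi and Monemizadeh [2026, Lemma A.1]. For one fixed point set, blocks of size $O(n^2\log n)$ [Har-Peled and Zhou, 2021] or $O(n\log n)$ [Dutta and Dutta, 2026] with intersecting hulls can be found by random sampling. Theorem 9 avoids the logarithm by asking a block to reproduce only one example at a time, and by letting some blocks fail.

Several ingredients are classical. Redundancy bounds the $\ell_1$ sensitivity of each weighted example, in the sense of Langberg and Schulman [2010]. The trace step in Lemma 5(b) is the rank bound of Fan and Hoffman [1954]. Lemma 10 combines Auerbach's maximum-volume basis, a leave-one-out count as in Clarkson [1995], and a dual form of the Knaster–Kuratowski–Mazurkiewicz lemma. Conditions (1) and (2) encode a monotone formula by disjunctive programming [Balas, 1979], in the spirit of the amplification of Valiant [1984].

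## 8 Conclusion

The linear constraints that blurred examples support implicitly can be collected in one polynomial-size LP. Doing so multiplies the error by $\Theta(n)$, and in exchange gives consistent answers and feasible solutions for all objectives. The guarantee is informative when $\epsilon$ is below a constant multiple of $1/n$, a restriction that no complete model avoids.

We have not determined the best leading constant for polynomial-size models. For exact examples it lies between 1 and 2. We report no experiments, and Algorithm 2 is far too large for practical use. It remains open whether polyhedral observations admit a construction as simple as Algorithm 1.
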